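# Blind Deconvolution in Random Mask Imaging without a Blur Model: Efficient Recovery from Any Sensor Layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image with $L$ pixels is modulated by $K$ random binary masks, blurred by an unknown kernel, and read by $N$ sensors. Bahmani and Romberg characterized the pairs of an image and a kernel that unlimited masks identify. Their efficient recovery from few masks, however, needs uniform subsampling and a kernel with only $N$ unknown frequencies.

We remove both requirements. For an arbitrary set of sensors, and with no subspace or sparsity model on either signal, a short sequence of semidefinite programs followed by least squares recovers all the data that unlimited masks would provide. On the order of $\kappa^6\mu\log L\,\log(L\Lambda)$ masks suffice. Here $\kappa$ is the condition number of the problem with a known blur, $\mu$ is a coherence, and $\Lambda$ is the dynamic range. In typical cases this amounts to $KN=L\operatorname{polylog}L$ samples, while $L$ samples are necessary even if the blur is known. The bound involves no spectral gap, and the method is stable under noise. It succeeds on instances where nuclear norm minimization fails with any number of masks.

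**Keywords.** blind deconvolution, coded mask imaging, subsampling, rank-one matrix completion, semidefinite programming

## 1. Introduction

Blind deconvolution is needed whenever an instrument blurs a signal in a way that cannot be measured beforehand. One convolution does not determine its two factors, so recovery guarantees draw on additional information of two kinds. The first is a model, usually a subspace or a sparsity pattern, for one or both factors. The second is diversity, such as repeated observations of one scene through different masks. When every output pixel is measured, masks can replace the model. This paper shows that they can also replace it when only a few outputs are measured.

### 1.1. Contributions

We study the imaging system of Bahmani and Romberg [3], in which the masked and blurred image is subsampled. Their analysis has two parts. With unlimited masks, the problem is a rank-one matrix completion, and it is identifiable exactly when a certain bipartite graph has one nontrivial component. With few masks, nuclear norm minimization succeeds if the subsampling is uniform and the kernel occupies $N$ consecutive frequencies. In that case the samples determine the whole blurred image, so there is no aliasing.

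These two parts leave a wide gap. An unrestricted kernel has $L$ unknowns, and it is often identifiable from as few as two sensors. The identifiability argument, though, uses $L$ masks, whereas a count of unknowns suggests about $2L/N$. Other subsampling schemes, other subspaces for the kernel, and a subspace model for the image in place of the kernel are all named in [3] as directions for further work.

We close this gap, up to logarithmic factors, for well-conditioned and incoherent instances. Theorems 1 and 2 recover from few masks the matrix that unlimited masks would reveal. Hence, whenever that matrix identifies the image or the kernel, with or without a subspace model, the factor can be computed (Corollary 1). For lattices, uniform subsampling and random sensors, our incoherence requirement on the image holds for *every* image (Proposition 3).

The main obstacle is that the graph need not be an expander. Under uniform subsampling it is a long, thin ring, and nuclear norm minimization can fail there even with unlimited masks (Proposition 1). We use instead a convex set that is rebuilt around each new estimate, and we measure progress only on the edges of the graph. Two facts make this work for every layout. The number of poorly determined directions is of the order of the coherence at most, however poorly they are determined (Lemma 5). Moreover, every point of our convex set differs from the truth by terms that correlate only weakly with the noise created by fresh masks (Lemmas 3 and 4).

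### 1.2. Related work

In [2], blind deconvolution is lifted to the recovery of a rank-one matrix under subspace models on both factors. In [17] and [3], this approach is applied to random masks. Later work gives a linear least squares method [15], a gradient method [1], and noise bounds [14]. In all of these works there is either no subsampling or the kernel is restricted so that it acts as one unknown gain per measured frequency. In [13], aliasing is allowed, but both factors are sparse in random dictionaries. We know of no earlier efficient method for an unrestricted kernel and image that uses $N\ll L$ sensors and $K\ll L$ masks.

In [4], the kernel is known and the sensors are arbitrary. In our notation, $K\gtrsim\kappa^2\mu_h\log L$ masks are shown there to give a least squares problem whose condition number is about $\kappa$. Our blind guarantee uses the same two parameters of the kernel. When the image is known instead, the problem is an instance of matrix probing [5].

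The graph criterion for rank-one completion is taken in [3] from [12]. In [6], it is observed that the nuclear norm can fail on connected graphs, and that the second level of the Lasserre hierarchy succeeds. In [9], weighted error bounds are given for deterministic patterns. These methods observe the individual entries. We observe only $KN$ linear combinations of the $LN$ entries.

Several ingredients have precedents. Using a fresh batch of masks at each step follows the golfing scheme [10]. Our quadratic constraints are cross relations in the sense of [19]. The rounding in Proposition 2 is a spectral gap argument of the type used in [7]. The weights in Lemma 6 follow the reweighting idea of [11].

### 1.3. Notation

Vectors of length $L\ge3$ are indexed by $\mathbb Z_L$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. Inner products are linear in the second argument. The diagonal matrix with diagonal $v$ is $D_v$, the entrywise product is $\odot$, and exponentials act entrywise. The unnormalized DFT of $h$ is $\widehat h$. The exterior product $u\wedge v$ is bilinear, and its norm satisfies
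$$|u\wedge v|=\|u\|\operatorname{dist}(v,\mathbb Cu)\le\|u\|\|v\|.$$
For a random variable $\xi$ we put $[\xi]_m=(\mathbb E|\xi|^m)^{1/m}$. The symbols $C$, $\lesssim$ and $\gtrsim$ refer to absolute constants, and $\beta\ge1$ controls failure probabilities.

## 2. Problem setup

Let $x\in\mathbb C^L$ be a nonzero image, let $h\in\mathbb C^L$ be the kernel, and let $\mathsf S\subseteq\mathbb Z_L$ be any set of $N$ sensor positions. For $g\in\mathbb C^L$, define the subsampled circulant matrix $A_g=(g_{t-j})_{t\in\mathsf S,\,j\in\mathbb Z_L}$. The masks are the columns of $\Phi\in\{\pm1\}^{L\times K}$, whose entries are iid Rademacher variables. We observe
$$M=Z\Phi+E,\qquad Z:=A_hD_x, \tag{1}$$
where $E$ is noise. The pair $(h,x)$ is fixed, and $E$ is independent of $\Phi$. No collection of masks can reveal more than $Z$.

For $v\in\mathbb C^L$, let $v^{[j]}=(v_{t-j})_{t\in\mathsf S}$. For an $N\times L$ matrix $Y$, let $Y_{\cdot j}$ be its $j$-th column and let $Y^{(i)}=(Y_{t,t-i})_{t\in\mathsf S}$ be its $i$-th diagonal. Then
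$$(A_gD_v)_{\cdot j}=v_j\,g^{[j]},\qquad (A_gD_v)^{(i)}=g_i\,v^{[i]}. \tag{2}$$
The columns partition the entries of a matrix, and so do the diagonals. We write $i\sim j$ if $i+j\in\mathsf S$. Thus $Z$ lists the products $h_ix_j$ with $i\sim j$. The *graph of $Z$* is the bipartite graph whose edges are the pairs $i\sim j$ with $h_ix_j\ne0$.

As in [3], every pixel must reach some sensor, which means that $h^{[j]}\neq0$ for all $j$. We fix the scale by $\max_j\|h^{[j]}\|=1$ and define
$$\kappa=\frac1{\min_j\|h^{[j]}\|},\qquad \mu_h=\|A_h\|^2,\qquad \mu_x=\max_{t\in\mathsf S}\sum_{i}\frac{|x_{t-i}|^2}{\|x^{[i]}\|^2},\qquad \mu=\max\{\mu_h,\mu_x\}, \tag{3}$$
with $0/0=0$. The number $\kappa$ compares the most and least visible pixels, and $\mu_h$ extends the coherence of [3]. The $i$-th term of $\mu_x$ is the share of the information on $h_i$ that sensor $t$ carries. The sum of these shares averages at most $L/N$ over the sensors, so $\mu_x$ is large only if some sensor is overloaded. Considering one row and one column of $A_h$ gives
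$$\|h\|^2\le\mu,\qquad \mu\ge1. \tag{4}$$

The method uses $\kappa$, $\mu$, and a bound $\Delta\ge\|Z\|_F$. Upper bounds on $\kappa$ and $\mu$ serve equally well. The results of Section 3.2 hold, with the same proofs, on any finite abelian group, and in particular for 2D images.

## 3. Main results

### 3.1. Identifiability and the failure of the nuclear norm

We first record that, once $Z$ is known, identifying a factor is a linear problem.

**Lemma 1.** *Let $\mathsf X$ be a subspace that contains $x$, possibly $\mathbb C^L$. The following are equivalent.*

1. *Every factorization $Z=A_gD_v$ with $v\in\mathsf X$ has $v\in\mathbb Cx$.*
2. *The solutions $v\in\mathsf X$ of the linear equations $Z^{(i)}\wedge v^{[i]}=0$, $i\in\mathbb Z_L$, form the line $\mathbb Cx$.*

*The same holds for the kernel, with the equations $Z_{\cdot j}\wedge g^{[j]}=0$.*

The direct extension of [3] to an unrestricted kernel would minimize the nuclear norm of an $L\times L$ matrix that stands for $hx^\top$. This already fails for uniform subsampling.

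**Proposition 1.** *Let $L$ be even, let $\gcd(d,L)=1$, and let $\mathsf S=\{0,d,\dots,(N-1)d\}$ with $2\le N\le(L/25)^{2/3}$. There is an identifiable pair $(h,x)$, with entries of modulus $1$ or $2$ before normalization, for which $\kappa\le2$ and $\mu\lesssim(L/N)\log L$, but $hx^\top$ does not minimize the nuclear norm among the matrices that agree with it at all $i\sim j$.*

### 3.2. Blind deconvolution via localized semidefinite programs

Suppose that an estimate $Y$ is within distance $\delta$ of $Z$. Put
$$w_j=\|Y_{\cdot j}\|,\qquad \sigma_i=\|w^{[i]}\|^2 .$$
We describe a convex set in terms of auxiliary random vectors $g,p,r\in\mathbb C^L$. Their expectation is written $\widetilde{\mathbb E}$, to distinguish it from the expectation over the masks. The vector $g$ stands for the kernel, $p$ for the part of the image already visible in $Y$, and $r$ for the rest of the image. The constraints are
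$$\widetilde{\mathbb E}\|g^{[j]}\|^2\le1\ \text{ for all }j,\qquad \widetilde{\mathbb E}A_gA_g^*\preceq\mu I, \tag{C1}$$
$$\widetilde{\mathbb E}|p_j|^2\le\kappa^2w_j^2\ \text{ for all }j,\qquad \widetilde{\mathbb E}\|r\|^2\le\kappa^2\delta^2, \tag{C2}$$
$$\sum_j\widetilde{\mathbb E}\,|Y_{\cdot j}\wedge g^{[j]}|^2\le\delta^2, \tag{C3}$$
$$\sum_{i:\,\sigma_i>0}\sigma_i^{-1}\,\widetilde{\mathbb E}\,|Y^{(i)}\wedge p^{[i]}|^2\le4\kappa^2\delta^2. \tag{C4}$$
The last two are approximate forms of the equations in Lemma 1. Define
$$\mathcal C(Y,\delta)=\Big\{Z'=\widetilde{\mathbb E}A_gD_{p+r}\ :\ \text{(C1)–(C4) hold and }\|Z'-Y\|_F\le\delta\Big\}.$$
Each expectation above is linear in the second moment matrix of $(g,\bar p,\bar r)$, which can be any positive semidefinite matrix of order $3L$. The constraints bound its trace. Hence $\mathcal C(Y,\delta)$ is compact and convex, and the Euclidean projection onto it is a semidefinite program of polynomial size. As is customary, we count such a program as a polynomial-time step.

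Split the masks into $P$ batches $\Phi_1,\dots,\Phi_P$ of $K_0$ masks each, and split $M$ and $E$ accordingly. Starting from $Y_0=0$, compute
$$Y_n=\operatorname{Proj}_{\mathcal C(Y_{n-1},\,\delta_{n-1})}\Big(Y_{n-1}+\frac1{K_0}\big(M_n-Y_{n-1}\Phi_n\big)\Phi_n^\top\Big). \tag{5}$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\mathsf S$ be arbitrary. Suppose that $\|E_n\|_F\le\eta\sqrt{K_0}$ for all $n$, and that*
$$K_0\ge C_0^2\,\kappa^6\mu\,\beta\log L. \tag{6}$$
*Set*
$$\delta_*=C_0\kappa^3\eta\sqrt{\frac{\mu\beta\log L}{K_0}},\qquad \delta_n=\max\{2^{-n}\Delta,\ \delta_*\}.$$
*Then, with probability at least $1-PL^{-\beta}$, the iterates (5) satisfy $\|Y_n-Z\|_F\le\delta_n$ for all $n\le P$.*

Without noise, a logarithmic number of batches is enough for exact recovery. Suppose that every nonzero entry of $Z$ has modulus at least $\Delta/\Lambda$. We refine $Y_P$ as follows.

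1. Form the bipartite graph of the entries of $Y_P$ whose modulus exceeds $\Delta/(2\Lambda)$, and choose a spanning forest.
2. By propagation along the forest, find $(h',x')$ such that $Z'=A_{h'}D_{x'}$ agrees with $Y_P$ on the edges of the forest. Give isolated vertices the value zero.
3. Repeatedly replace $(h',x')$ by $(h'\odot e^a,\,x'\odot e^b)$, where $(a,b)$ solves the least squares problem
$$\min_{a,b}\big\|\big(A_{h'}D_{x'}+A_{h'\odot a}D_{x'}+A_{h'}D_{x'\odot b}\big)\Phi-M\big\|_F. \tag{7}$$

**Theorem 2.** *Let $\mathsf S$ be arbitrary and let $E=0$, $\eta=0$. Take the least $K_0$ that satisfies (6) and take $P=\lceil\log_2(40\Lambda^2L^{3/2})\rceil$, so that*
$$K\lesssim\beta\,\kappa^6\mu\,\log L\,\log(L\Lambda).$$
*With probability at least $1-(P+1)L^{-\beta}$, the refinement converges to $Z$. More precisely, for every $k\ge0$, after $k$ least squares steps we have*
$$\|A_{h'}D_{x'}-Z\|_F\le5^{-2^k}\|Z\|_F .$$

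**Corollary 1.** *Suppose that unlimited masks determine the image up to scale, either without a model or within a given subspace. Then, on the event of Theorem 2, the image is recovered from the $K$ masks by $P$ semidefinite programs and linear algebra. The same holds for the kernel.*

*Proof.* The linear system in Lemma 1 has a one-dimensional nullspace, and its coefficients are linear in $Z$. When $Z$ is replaced by the iterates of Theorem 2, the least singular vector of the system converges to this nullspace. ∎

With noise, the accuracy of the image itself also depends on how well $Z$ determines it. To first order, this is measured by
$$\gamma=\min\big\{\|A_hD_v+A_gD_x\|_F^2\ :\ g\in\mathbb C^L,\ v\perp x,\ \|v\|=1\big\}.$$
This spectral gap belongs to the problem with unlimited masks, and it plays no part in (6).

**Proposition 2.** *Suppose that $\|Y-Z\|_F\le\delta$ and $\gamma>0$. Maximize $\widetilde{\mathbb E}\|p\|^2$ subject to (C2) and (C4), and let $x^\sharp$ be a leading eigenvector of $\widetilde{\mathbb E}pp^*$. Then*
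$$\sin\angle(x^\sharp,x)\le\frac{18\,\kappa\,\delta}{\sqrt\gamma\,\|x\|}.$$

**Remark 1.** For iid Gaussian noise of variance $\varsigma^2$ we may take $\eta^2=2N\varsigma^2$, with high probability. Then $\delta_*^2$ is of order $\kappa^6\varsigma^2(\mu N/K)\,P\beta\log L$. With the kernel known, least squares estimates $Z$ with mean squared error at least $\varsigma^2L/K$, because its normal matrix, in an orthonormal basis for $Z$, has order $L$ and trace $KL$. So when $\kappa\lesssim1$ and $\mu\lesssim L/N$, not knowing the kernel costs only logarithmic factors in the error of $Z$.

### 3.3. The number of masks for specific layouts

The next proposition shows that $\mu$ is typically within a logarithmic factor of $L/N$. The kernel is rescaled as in Section 2 before (3) is evaluated.

**Proposition 3.** *The following bounds hold. Those that involve random choices hold with probability at least $1-CL^{-\beta}$.*

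*(a) **Lattices.** If $\mathsf S$ is a subgroup, then $\mu_x\le L/N$ for every image. If also $\widehat h$ is supported on $N$ consecutive frequencies, then $\kappa=1$ and $\mu_h=\|\widehat h\|_\infty^2/\|h\|^2$, which is the coherence of [3].*

*(b) **Uniform subsampling or a contiguous array.** If $\mathsf S=\{0,d,\dots,(N-1)d\}$, then every image satisfies*
$$\mu_x\le\frac{4L}N\big(1+\log(N\Lambda_x^2)\big),$$
*where $\Lambda_x$ is the ratio of its largest and smallest nonzero moduli.*

*(c) **Random sensors.** Let each position belong to $\mathsf S$ independently with probability $\theta$. Every fixed image has $\mu_x\lesssim\beta\theta^{-1}\log L$. Every fixed kernel with $\theta\|h\|^2\ge C\beta\|h\|_\infty^2\log L$ has*
$$\kappa\le2,\qquad \mu_h\lesssim\|\widehat h\|_\infty^2/\|h\|^2+\beta\theta^{-1}\log L.$$

*(d) **Arbitrary sensors.** For every $\mathsf S$,*
$$\mu_x\le\frac LN\cdot\frac{\max_i\|x^{[i]}\|^2}{\min_i\|x^{[i]}\|^2}.$$
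*If $N\ge C\beta\log L$ and $h$ has iid Gaussian entries, then $\kappa\le2$ and $\mu_h\lesssim\beta(L/N)\log L$.*

For example, take a Gaussian kernel, which models a diffuser, and any $N\ge C\beta\log L$ sensors. Take any image whose windows $x^{[i]}$ have comparable energy, and suppose that $\Lambda$ is polynomial in $L$. For fixed $\beta$, Theorem 2 then needs $KN\lesssim L\log^3L$ samples. With random sensors, the condition on the windows can be dropped.

**Remark 2.** If $KN<L$, the data do not determine $Z$ even when the kernel is known. Moreover, neither part of $\mu$ can be omitted from (6), whatever the masks and the algorithm.

For $\mu_h$, take a lattice and a kernel with $k\le N$ consecutive frequencies of equal modulus. Then $\kappa=1$, $\mu_h=L/k$, and $A_h$ has rank $k$. So $K\ge\mu_h$ is necessary.

For $\mu_x$, let $L$ be even, let $\mathsf S=\{0,\dots,N-2\}\cup\{L/2\}$, and let $x$ be the indicator of $\{0,\dots,k-1\}$, where $k,N\le L/4$. The last sensor sees $k$ entries of the kernel that no other sensor sees. So $\mu_x=k$, and $K\ge\mu_x$ is necessary.

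## 4. Conclusions

We have shown that random masks make a model of the blur unnecessary, even under heavy subsampling. For any sensor layout, a number of masks governed by conditioning and coherence is as informative as an unlimited number, and the information can be extracted in polynomial time.

Our guarantees concern a fixed pair $(h,x)$ and noise that is independent of the masks. We do not know whether the factor $\log\Lambda$ or the fresh batches are needed, and we have not optimized the power of $\kappa$. Semidefinite programs of order $3L$ are too expensive for large images, and we report no numerical experiments. A factored version of (5) with the same guarantee would be valuable.

## Appendix A. Proofs of the results in Section 3.1

*Proof of Lemma 1.* By (2), the image in any factorization of $Z$ solves the equations. So the second statement implies the first.

Conversely, let $v\in\mathsf X$ be a solution outside $\mathbb Cx$. For small $\epsilon\ne0$, put $v'=x+\epsilon v$. Whenever $Z^{(i)}\ne0$, the window $v'^{[i]}$ is a nonzero multiple of $Z^{(i)}$, and we define $g_i$ by $Z^{(i)}=g_iv'^{[i]}$. Otherwise we put $g_i=0$. Then $Z=A_gD_{v'}$ and $v'\notin\mathbb Cx$. For the kernel, exchange columns and diagonals. ∎

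*Proof of Proposition 1.* Multiplication by $d^{-1}$ is an automorphism of $\mathbb Z_L$, so we may assume that $d=1$. Let $J=\{0,\dots,L/2-1\}$ and let $x$ be the all-one vector. Let $h_i=\pm2$ if $-i\in J$, and $h_i=\pm1$ otherwise.

Then $N\le\|h^{[j]}\|^2\le4N$ and $\mu_x=L/N$. By Hoeffding's inequality, some choice of signs gives $\|A_h\|^2\le\|\widehat h\|_\infty^2\lesssim L\log L$. This proves the bounds on $\kappa$ and $\mu$. The equations of Lemma 1 force $v$ to be constant, so the pair is identifiable.

Obtain $x'$ by multiplying $x$ by $\sqrt2$ on $J$, and obtain $h'$ by dividing $h$ by $\sqrt2$ on $-J$. The nuclear norms of $h'x'^\top$ and $hx^\top$ are $3L/2$ and $\sqrt{5/2}\,L$. At $i\sim j$, the two matrices differ only if exactly one of $-i$ and $j$ lies in $J$. This happens in at most $2N$ columns, at most $N$ times per column, and each difference has modulus less than one. Correcting these entries of $h'x'^\top$ gives a feasible matrix whose nuclear norm is at most
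$$3L/2+2N^{3/2}\le1.58L<\sqrt{5/2}\,L.\qquad∎$$

## Appendix B. Proofs of the results in Section 3.2

### B.1. Tools from probability theory

Below, $\varepsilon=(\varepsilon_\alpha)$ is a finite Rademacher sequence and $\varepsilon'$ is an independent copy.

**Proposition 4** (Decoupling [8, Theorem 8.11]). *For vectors $z_{\alpha\alpha'}$ in a finite-dimensional space and a convex function $f$,*
$$\mathbb Ef\Big(\sum_{\alpha\ne\alpha'}\varepsilon_\alpha\varepsilon_{\alpha'}z_{\alpha\alpha'}\Big)\le\mathbb Ef\Big(4\sum_{\alpha,\alpha'}\varepsilon_\alpha\varepsilon'_{\alpha'}z_{\alpha\alpha'}\Big).$$

**Proposition 5** (Concentration of the norm, moment form of [16, Theorem 2.1]). *For a fixed matrix $W$ and $m\ge1$,*
$$\big[\|W\varepsilon\|\big]_m\le\|W\|_F+C\sqrt m\,\|W\|.$$

**Proposition 6** (Matrix Rademacher series [18, Theorem 1.5]). *Let $W_\alpha$ be $d_1\times d_2$ matrices with $\sum W_\alpha W_\alpha^*\preceq I$ and $\sum W_\alpha^*W_\alpha\preceq I$. Then $\Gamma=\|\sum\varepsilon_\alpha W_\alpha\|$ satisfies $\mathbb P(\Gamma\ge t)\le(d_1+d_2)e^{-t^2/2}$. Consequently, $[\Gamma]_m\lesssim\sqrt{m+\log(d_1+d_2)}$ for $m\ge1$.*

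**Proposition 7** (Matrix Bernstein inequality [18, Theorem 1.4]). *Let $X_k$ be independent, centered Hermitian matrices of order $d_1$, with $X_k\preceq bI$ and $\|\sum\mathbb EX_k^2\|\le v$. Then*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum X_k\Big)\ge t\Big)\le d_1\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

### B.2. Proof of Theorem 1

We give the main argument first and prove the lemmas afterwards. For given $Y$ and $\delta$, define the seminorm
$$\mathcal W(\Xi)=\sup_{Z'\in\mathcal C(Y,\delta)}|\langle\Xi,Z'-Z\rangle|. \tag{8}$$

*Proof of Theorem 1.* The claim holds for $n=0$. Condition on $E$ and on the first $n-1$ batches. Write $Y=Y_{n-1}$, $\delta=\delta_{n-1}$ and $R=Z-Y$, and assume that $\|R\|_F\le\delta$. The point that is projected in (5) equals $Z+\Xi$, where
$$K_0\Xi=R(\Phi_n\Phi_n^\top-K_0I)+E_n\Phi_n^\top .$$
By Lemma 2 below, $Z\in\mathcal C(Y,\delta)$. The optimality condition for the projection is $\Re\langle Z+\Xi-Y_n,\,Z-Y_n\rangle\le0$. Therefore
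$$\|Y_n-Z\|_F^2\le\mathcal W(\Xi). \tag{9}$$

Let $m=\beta\log L$ and let $\Psi$ be an independent copy of $\Phi_n$. The matrix $\Phi_n\Phi_n^\top-K_0I$ consists of exactly those terms of $\Phi_n\Phi_n^\top$ that are products of two distinct signs. So Proposition 4, with $f=\mathcal W^m$, gives
$$\big[\mathcal W\big(R(\Phi_n\Phi_n^\top-K_0I)\big)\big]_m\le4\big[\mathcal W(R\Phi_n\Psi^\top)\big]_m .$$
We apply Lemma 3 below twice: with $B=R\Phi_n$, conditionally on $\Phi_n$, and with $B=E_n$. This yields
$$K_0[\mathcal W(\Xi)]_m\lesssim\kappa^3\delta\sqrt{\mu m}\,\Big(\big[\|R\Phi_n\|_F\big]_m+\|E_n\|_F\Big).$$
Since $K_0\ge m$, Proposition 5 shows that $[\|R\Phi_n\|_F]_m\lesssim\sqrt{K_0}\,\delta$. By Markov's inequality, with probability at least $1-e^{-m}=1-L^{-\beta}$,
$$\mathcal W(\Xi)\le C_1\kappa^3\sqrt{\mu m/K_0}\;\delta(\delta+\eta),$$
where $C_1\ge1$ is an absolute constant. If $C_0\ge8C_1$, the right-hand side is at most $\delta(\delta+\delta_*)/8\le\delta^2/4$. Then (9) gives $\|Y_n-Z\|_F\le\delta_{n-1}/2\le\delta_n$. A union bound over the batches completes the proof. ∎

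In the rest of this appendix we use the abbreviations
$$c_j=\|h^{[j]}\|^2\in[\kappa^{-2},1],\qquad s_i=\|x^{[i]}\|^2,\qquad R=Z-Y,\qquad \rho_j=\|R_{\cdot j}\|.$$
We also use the subspaces
$$\mathsf T_1=\{A_gD_x:g\in\mathbb C^L\},\qquad \mathsf T_2=\{A_hD_v:v\in\mathbb C^L\},\qquad \mathsf T=\mathsf T_1+\mathsf T_2,$$
and their orthogonal projections $\Pi_1$, $\Pi_2$ and $\Pi$. The map $\Pi_2$ projects the $j$-th column onto $\mathbb Ch^{[j]}$. It therefore commutes with multiplication on the right by diagonal matrices.

#### B.2.1. Feasibility of $Z$

**Lemma 2.** *If $\|Y-Z\|_F\le\delta$, then $Z\in\mathcal C(Y,\delta)$.*

*Proof.* We use deterministic vectors. Let $g=h$, let $p_j$ be the point nearest to $x_j$ in the disc of radius $\kappa w_j$ about zero, and let $r=x-p$. Then $A_gD_{p+r}=Z$, and (C1) holds. Since $\kappa\sqrt{c_j}\ge1$,
$$\sqrt{c_j}\,|r_j|=\sqrt{c_j}\,(|x_j|-\kappa w_j)_+\le(\|Z_{\cdot j}\|-w_j)_+\le\rho_j .$$
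Hence $\|A_hD_r\|_F\le\delta$ and $\|r\|\le\kappa\delta$, which gives (C2). Next, $|Y_{\cdot j}\wedge h^{[j]}|=|R_{\cdot j}\wedge h^{[j]}|\le\rho_j$, which gives (C3).

Finally, $X=Y-A_hD_p=A_hD_r-R$ satisfies $\|X\|_F\le2\delta$. By (2),
$$|Y^{(i)}\wedge p^{[i]}|^2=|X^{(i)}\wedge p^{[i]}|^2\le\kappa^2\sigma_i\|X^{(i)}\|^2 .$$
Dividing by $\sigma_i$ and summing gives (C4). ∎

#### B.2.2. The width of $\mathcal C(Y,\delta)$

The next bound depends on $B$ only through its Frobenius norm. This is why the iteration does not have to keep the residual incoherent.

**Lemma 3.** *Let $\|Y-Z\|_F\le\delta$ and $m\ge\log L$. For every fixed $B\in\mathbb C^{N\times K_0}$ and an $L\times K_0$ Rademacher matrix $\Psi$,*
$$[\mathcal W(B\Psi^\top)]_m\lesssim\kappa^3\delta\sqrt{\mu m}\,\|B\|_F .$$

*Proof.* Assume that $\|B\|_F=1$, let $u_k$ be the columns of $B$, and put $\Xi=B\Psi^\top$. For any matrix $X$,
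$$\langle\Xi,X\rangle=\sum_{j,k}\Psi_{jk}\langle u_k,X_{\cdot j}\rangle .$$
By Lemma 5 below,
$$\sum_{j,k}\|\Pi(u_ke_j^\top)\|_F^2\le8\kappa^2\mu. \tag{10}$$
We bound the three terms in the decomposition (11) of Lemma 4 below.

*The first term.* We have $|\langle\Xi,U\rangle|\le10\kappa^2\delta\,\|\Pi\Xi\|_F$. By (10) and Proposition 5, $[\|\Pi\Xi\|_F]_m\lesssim\kappa\sqrt{\mu m}$.

*The second term.* Apply Lemma 6 below to the functionals $f_{jk}(g)=\langle u_k,g^{[j]}\rangle$ and $f'_{jk}(r')=r'_j$, whose norms are $\|u_k\|$ and $1$. The quadratic forms of that lemma are
$$Q(g)=\|g\|^2+\|B^*A_g\|_F^2,\qquad Q'(r')=2\|r'\|^2 .$$
The number $\|g\|^2$ is a diagonal entry of $A_gA_g^*$, so (C1) gives $\widetilde{\mathbb E}Q(g)\le2\mu$. Let $\Gamma_1$ be the random variable supplied by the lemma. The Cauchy–Schwarz inequality yields
$$|\langle\Xi,\widetilde{\mathbb E}A_gD_{r'}\rangle|\le\Gamma_1\sqrt{\widetilde{\mathbb E}Q(g)\;\widetilde{\mathbb E}Q'(r')}\le16\,\Gamma_1\kappa^2\sqrt\mu\,\delta .$$

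*The third term.* Apply Lemma 6 on $\mathsf T\times\mathbb C^L$ to
$$f_{jk}(V)=\langle u_k,V_{\cdot j}\rangle,\qquad f'_{jk}(z)=\frac1{\kappa c_j}\sum_{i\sim j}|h_i|\,z_i .$$
Their norms are $\|\Pi(u_ke_j^\top)\|_F$ and $1/(\kappa\sqrt{c_j})\le1$. In particular, $Q(V)\le2\|V\|_F^2$.

For $z_i=\kappa|h_i|b_i$ we have $f'_{jk}(z)=q_j$, so the bilinear form of the lemma equals $\langle\Xi,VD_q\rangle$. Each $q_j$ is a convex combination of the $b_i$, and hence $\widetilde{\mathbb E}|q_j|^2\le4\kappa^2$. By (4) and (10),
$$\widetilde{\mathbb E}Q'(z)\le4\kappa^4\|h\|^2+8\kappa^2\mu\cdot4\kappa^2\le36\kappa^4\mu .$$
With $\Gamma_2$ the corresponding random variable, we obtain
$$|\langle\Xi,\widetilde{\mathbb E}VD_q\rangle|\le17\,\Gamma_2\kappa^3\sqrt\mu\,\delta .$$

The variables $\Gamma_1$ and $\Gamma_2$ do not depend on $Z'$, and $[\Gamma_1]_m+[\Gamma_2]_m\lesssim\sqrt m$. Adding the three bounds proves the lemma. ∎

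#### B.2.3. The structure of $\mathcal C(Y,\delta)$

The factors of a feasible point need not be close to $(h,x)$, because the scale can drift along the graph. The following lemma shows that the drift $q$ is a local average of bounded numbers.

**Lemma 4.** *Let $\|Y-Z\|_F\le\delta$, and let $Z'\in\mathcal C(Y,\delta)$ be generated by $(g,p,r)$. There are a matrix $U\in\mathsf T$ and auxiliary random elements $V\in\mathsf T$ and $r',b\in\mathbb C^L$ such that*
$$Z'-Z=U+\widetilde{\mathbb E}A_gD_{r'}+\widetilde{\mathbb E}VD_q,\qquad q_j=\frac1{c_j}\sum_{i\sim j}|h_i|^2b_i, \tag{11}$$
*and*
$$\|U\|_F\le10\kappa^2\delta,\quad \widetilde{\mathbb E}\|r'\|^2\le64\kappa^4\delta^2,\quad \widetilde{\mathbb E}\|V\|_F^2\le4\kappa^2\delta^2,\quad \max_i\widetilde{\mathbb E}|b_i|^2\le4\kappa^2 .$$

*Proof.* By (C2), $\widetilde{\mathbb E}\|p^{[i]}\|^2\le\kappa^2\sigma_i$. Call $i$ *good* if $0<\sigma_i\le4s_i$. Put $b_i=\langle x^{[i]},p^{[i]}\rangle/s_i$ for good $i$, and $b_i=0$ otherwise. For good $i$ we have $\widetilde{\mathbb E}|b_i|^2\le\kappa^2\sigma_i/s_i\le4\kappa^2$. We claim that
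$$\widetilde{\mathbb E}\sum_i|h_i|^2\,\|p^{[i]}-b_ix^{[i]}\|^2\le40\kappa^2\delta^2. \tag{12}$$

For good $i$, the summand equals $s_i^{-1}|Z^{(i)}\wedge p^{[i]}|^2$, and $s_i^{-1}\le4\sigma_i^{-1}$. Since $Z=Y+R$, Minkowski's inequality and (C4) give
$$\Big(\sum_{i\text{ good}}\sigma_i^{-1}\widetilde{\mathbb E}|Z^{(i)}\wedge p^{[i]}|^2\Big)^{1/2}\le2\kappa\delta+\Big(\sum_i\kappa^2\|R^{(i)}\|^2\Big)^{1/2}\le3\kappa\delta .$$
So the good indices contribute at most $36\kappa^2\delta^2$.

For the other indices, note that $w_j\le|x_j|+\rho_j$, whence $\sqrt{\sigma_i}\le\sqrt{s_i}+\|\rho^{[i]}\|$. If $i$ is not good, this implies $\sigma_i\le4\|\rho^{[i]}\|^2$. These indices therefore contribute at most
$$4\kappa^2\sum_i|h_i|^2\|\rho^{[i]}\|^2=4\kappa^2\sum_jc_j\rho_j^2\le4\kappa^2\delta^2 .$$
This proves (12), using only (C2) and (C4).

By Jensen's inequality,
$$c_j|p_j-x_jq_j|^2\le\sum_{i\sim j}|h_i|^2|p_j-b_ix_j|^2 .$$
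Summing over $j$ and using (12) gives $\widetilde{\mathbb E}\|p-x\odot q\|^2\le40\kappa^4\delta^2$. Hence $r'=r+p-x\odot q$ satisfies
$$\widetilde{\mathbb E}\|r'\|^2\le(1+\sqrt{40})^2\kappa^4\delta^2\le64\kappa^4\delta^2.$$

Next, put $V=(I-\Pi_2)(A_gD_x)$, which lies in $\mathsf T$. Its columns satisfy
$$\|V_{\cdot j}\|=c_j^{-1/2}|Z_{\cdot j}\wedge g^{[j]}|\le\kappa\big(|Y_{\cdot j}\wedge g^{[j]}|+\rho_j\|g^{[j]}\|\big).$$
So (C1) and (C3) give $\widetilde{\mathbb E}\|V\|_F^2\le4\kappa^2\delta^2$.

Finally, consider
$$X=Z'-Z-\widetilde{\mathbb E}A_gD_{r'}=\widetilde{\mathbb E}A_gD_xD_q-Z.$$
Since $Z\in\mathsf T_2$ and $\Pi_2$ commutes with right multiplication by $D_q$, we have $(I-\Pi_2)X=\widetilde{\mathbb E}VD_q$. Thus (11) holds with $U=\Pi_2X$. By (C1) and the Cauchy–Schwarz inequality in each column, $\|\widetilde{\mathbb E}A_gD_{r'}\|_F^2\le\widetilde{\mathbb E}\|r'\|^2$. Also $\|Z'-Z\|_F\le2\delta$. It follows that $\|U\|_F\le\|X\|_F\le10\kappa^2\delta$. ∎

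### B.3. Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Rescale the image so that $\Delta=1$. For $C_0$ large enough, the conclusions of Theorem 1 and of Lemma 7 below hold together with probability at least $1-(P+1)L^{-\beta}$. The rest of the argument is deterministic.

We have $\|Y_P-Z\|_\infty\le\delta_P\le(40\Lambda^2L^{3/2})^{-1}$. So step 1 finds exactly the graph of $Z$. On its edges, $Y_P=Z\odot e^\zeta$ with $\|\zeta\|_\infty\le2\Lambda\delta_P$.

Let $\mathcal L$ be the space of matrices that vanish outside the support of $Z$ and have the form $\ell_{t,j}=a_{t-j}+b_j$ on it. For $\ell\in\mathcal L$,
$$Z\odot\ell=A_{h\odot a}D_x+A_hD_{x\odot b}\in\mathsf T .$$
There is an $\ell\in\mathcal L$ that equals $\zeta$ on the forest, and step 2 produces $Z'=Z\odot e^\ell$. On any edge, $\ell$ is an alternating sum of fewer than $2L$ values of $\zeta$ along a path in the forest. Therefore
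$$\tau:=2\Lambda\sqrt L\,\|\ell\|_\infty\le8\Lambda^2L^{3/2}\delta_P\le\tfrac15 .$$

Now consider one least squares step from any $Z'=Z\odot e^\ell$ with $\ell\in\mathcal L$ and $\tau\le1/5$. By (7), it replaces $\ell$ by a matrix $\ell^+\in\mathcal L$ that minimizes
$$\big\|(Z'\odot\ell^+)\Phi-\big(Z\odot(1-e^\ell+\ell\odot e^\ell)\big)\Phi\big\|_F .$$
The first matrix in this difference is an orthogonal projection of the second. We have $|1-e^z+ze^z|\le|z|^2$ for $|z|\le1$, as well as $\|Z\|_F\le1$ and $\|\Phi\|\le\sqrt{KL}$. Hence
$$\|(Z'\odot\ell^+)\Phi\|_F\le\sqrt{KL}\,\|\ell\|_\infty^2 .$$
On the other hand, Lemma 7 and the bound $|e^z-1|\le2|z|$ for $|z|\le 1$ give
$$\|(Z'\odot\ell^+)\Phi\|_F\ge\Big(\sqrt{K/2}-2\sqrt{KL}\,\|\ell\|_\infty\Big)\|Z\odot\ell^+\|_F\ge\frac{\sqrt K}{2\Lambda}\|\ell^+\|_\infty .$$
Together, these inequalities show that the new value of $\tau$ is at most $\tau^2$. After $k$ steps we have $\tau\le5^{-2^k}$, and
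$$\|Z'-Z\|_F\le2\|\ell\|_\infty\|Z\|_F\le\tau\|Z\|_F.\qquad∎$$

*Proof of Proposition 2.* Since $\gamma\le1$, the claim is trivial unless $\kappa\delta\le\|x\|/2$. In that case, the feasible $p$ constructed in Lemma 2 has $\|p\|\ge\|x\|/2$. So the maximizer satisfies $\widetilde{\mathbb E}\|p\|^2\ge\|x\|^2/4$.

The sum in (12) equals $\|A_hD_p-A_{h\odot b}D_x\|_F^2$, which is at least $\gamma\operatorname{dist}(p,\mathbb Cx)^2$. Let $W=\widetilde{\mathbb E}pp^*/\widetilde{\mathbb E}\|p\|^2$ and $u=x/\|x\|$. Then
$$\operatorname{tr}\big(W(I-uu^*)\big)\le\epsilon^2:=\frac{160\kappa^2\delta^2}{\gamma\|x\|^2}.$$
The largest eigenvalue $\lambda$ of $W$ therefore satisfies $\lambda\ge1-\epsilon^2$ and $\lambda\sin^2\angle(x^\sharp,x)\le\epsilon^2$. It follows that $\sin^2\angle(x^\sharp,x)\le2\epsilon^2$. ∎

### B.4. Supplementary lemmas

The angle between $\mathsf T_1$ and $\mathsf T_2$ can be arbitrarily small. The next lemma avoids it by counting the directions in which the two spaces are nearly parallel.

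**Lemma 5.** *For every $u\in\mathbb C^N$,*
$$\sum_j\|\Pi(ue_j^\top)\|_F^2\le8\kappa^2\mu\|u\|^2 .$$
*Equivalently, every orthonormal basis $(V_\alpha)$ of $\mathsf T$ satisfies $\sum_\alpha V_\alpha V_\alpha^*\preceq8\kappa^2\mu I$.*

*Proof.* Let $\|u\|=1$. For a Hermitian operator $\Theta$ on $N\times L$ matrices, put $\omega(\Theta)=\sum_j\langle ue_j^\top,\Theta(ue_j^\top)\rangle$. This functional is linear and monotone. If $\Theta$ is the orthogonal projection onto a space with orthonormal basis $(V_\alpha)$, then
$$\omega(\Theta)=\sum_\alpha\|V_\alpha^*u\|^2\le\operatorname{rank}\Theta .$$
The identity also proves the stated equivalence.

The matrices $A_{e_i}D_x/\sqrt{s_i}$ with $s_i>0$ form an orthonormal basis of $\mathsf T_1$. The matrices $A_hD_{e_j}/\sqrt{c_j}$ form one of $\mathsf T_2$. Hence
$$\omega(\Pi_1)=\sum_{t}|u_t|^2\sum_i\frac{|x_{t-i}|^2}{s_i}\le\mu,\qquad \omega(\Pi_2)=\sum_j\frac{|\langle h^{[j]},u\rangle|^2}{c_j}\le\kappa^2\mu .$$
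Let $G$ be the matrix of inner products between the two bases. Using (4),
$$\|G\|_F^2=\sum_{i:\,s_i>0}\ \sum_{j\sim i}\frac{|h_i|^2|x_j|^2}{s_ic_j}\le\kappa^2\|h\|^2\le\kappa^2\mu .$$
The nonzero eigenvalues of $\Pi_1+\Pi_2$ are those of the Gram matrix $\left(\begin{smallmatrix}I&G\\G^*&I\end{smallmatrix}\right)$. An eigenvalue below $1/2$ corresponds to a singular value of $G$ above $1/2$. So the spectral projection $\Pi_0$ of $\Pi_1+\Pi_2$ for the interval $(0,1/2)$ has rank at most $4\kappa^2\mu$.

The range of $\Pi_1+\Pi_2$ is $\mathsf T$, and thus $\Pi\preceq2(\Pi_1+\Pi_2)+\Pi_0$. We conclude that
$$\omega(\Pi)\le2\mu+2\kappa^2\mu+4\kappa^2\mu\le8\kappa^2\mu.\qquad∎$$

**Lemma 6.** *Let $f_\alpha$ and $f'_\alpha$ be linear functionals on two Hilbert spaces of dimension at most $2L$. Define*
$$Q(u)=\|u\|^2+\sum_\alpha\|f'_\alpha\|^2|f_\alpha(u)|^2,\qquad Q'(v)=\|v\|^2+\sum_\alpha\|f_\alpha\|^2|f'_\alpha(v)|^2 .$$
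*There is a random variable $\Gamma$, with $[\Gamma]_m\lesssim\sqrt m$ for $m\ge\log L$, such that for all $u$ and $v$,*
$$\Big|\sum_\alpha\varepsilon_\alpha f_\alpha(u)f'_\alpha(v)\Big|\le\Gamma\sqrt{Q(u)Q'(v)} .$$

*Proof.* Choose coordinates in which $Q$ and $Q'$ are the standard squared norms. Let $a_\alpha$ and $a'_\alpha$ be the coefficient vectors of the functionals in these coordinates. The inequality then holds with $\Gamma=\|\sum\varepsilon_\alpha a_\alpha a_\alpha'^\top\|$.

Since $Q'(v)\ge\|v\|^2$, we have $\|a'_\alpha\|\le\|f'_\alpha\|$. The definition of $Q$ now gives
$$\sum_\alpha\|a'_\alpha\|^2a_\alpha a_\alpha^*\preceq\sum_\alpha\|f'_\alpha\|^2a_\alpha a_\alpha^*\preceq I .$$
The same holds with the two spaces exchanged, so Proposition 6 applies. ∎

**Lemma 7.** *If $K\ge C\kappa^2\mu\beta\log L$, then with probability at least $1-L^{-\beta}$ we have $\|V\Phi\|_F^2\ge\frac K2\|V\|_F^2$ for all $V\in\mathsf T$.*

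*Proof.* For the $k$-th mask $\phi_k$, define an operator on $\mathsf T$ by $\Theta_kV=\Pi(V\phi_k\phi_k^\top)$. Its mean is $I$. It is positive semidefinite, because $\langle V,\Theta_kV\rangle=\|V\phi_k\|^2$.

For any square matrix $W$, direct expansion gives $\mathbb E|\phi_k^\top W\phi_k|^2\le|\operatorname{tr}W|^2+2\|W\|_F^2$. With an orthonormal basis $(V_\alpha)$ of $\mathsf T$, Lemma 5 yields
$$\mathbb E\|\Theta_kV\|_F^2=\sum_\alpha\mathbb E|\phi_k^\top V_\alpha^*V\phi_k|^2\le\|V\|_F^2+2\sum_\alpha\|V_\alpha^*V\|_F^2\le(1+16\kappa^2\mu)\|V\|_F^2 .$$
Thus $X_k=I-\Theta_k$ satisfies $X_k\preceq I$ and $\mathbb EX_k^2\preceq16\kappa^2\mu I$. The claim follows from Proposition 7 with $t=K/2$ and $d_1\le2L$. ∎

## Appendix C. Proof of the result in Section 3.3

*Proof of Proposition 3.* For a kernel that has not been normalized, $\mu_h=\|A_h\|^2/\max_j\|h^{[j]}\|^2$. We call the sum in the definition of $\mu_x$ the *load* of sensor $t$. It can be written as $\sum_j|x_j|^2/\|x^{[t-j]}\|^2$.

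(a) The denominator is the energy of $x$ on the coset $j+\mathsf S$. So each of the $L/N$ cosets contributes at most one to the load.

For a bandpass kernel, $A_h=L^{-1}F_1D_{\widehat h}F_2$, where $\widehat h$ is restricted to its band, $F_1=(e^{2\pi\mathrm ikt/L})_{t,k}$ and $F_2=(e^{-2\pi\mathrm ikj/L})_{k,j}$. We have $F_1^*F_1=NI$ and $F_2F_2^*=LI$. Hence every column of $A_h$ has squared norm $N\|h\|^2/L$, and $\|A_h\|^2=N\|\widehat h\|_\infty^2/L$.

(b) Fix $t$ and put $N'=\lceil N/2\rceil$. For one choice of sign, which depends only on $t$, the window $x^{[t-j]}$ contains $x_j,x_{j\pm d},\dots,x_{j\pm(N'-1)d}$. The orbits of $j\mapsto j+d$ have length at least $N$. So they can be cut into at most $4L/N$ runs in total, each of length at most $N'$.

Let $y_1,\dots,y_k$ be the nonzero values of $|x_j|^2$ in a run, ordered so that each window contains the earlier ones. The run contributes at most
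$$\sum_l\frac{y_l}{y_1+\dots+y_l}\le1+\log\frac{y_1+\dots+y_k}{y_1}\le1+\log(N\Lambda_x^2).$$

(c) Order the pixels so that $|x_{j_1}|\ge|x_{j_2}|\ge\cdots$, and put $k_0=8(\beta+2)\theta^{-1}\log L$. By Chernoff's inequality and a union bound, with probability at least $1-L^{-\beta}$,
$$\#\{l\le k:\ i+j_l\in\mathsf S\}\ge\theta k/2\qquad\text{for all }i\text{ and all }k\ge k_0 .$$
On this event, $\|x^{[i]}\|^2\ge\theta k|x_{j_k}|^2/2$ for all such $i$ and $k$. Every load is then at most $k_0+\sum_{k\le L}2/(\theta k)\lesssim\beta\theta^{-1}\log L$.

Each $\|h^{[j]}\|^2$ is a sum of independent terms bounded by $\|h\|_\infty^2$, and its mean is $\theta\|h\|^2$. By Chernoff's inequality, all of these sums are within a factor of two of the mean, so $\kappa\le2$. Similarly, $A_h^*A_h$ is a sum of independent positive semidefinite terms of norm at most $\|h\|^2$, and its mean has norm $\theta\|\widehat h\|_\infty^2$. Proposition 7, with $b=\|h\|^2$ and $v=\theta\|h\|^2\|\widehat h\|_\infty^2$, gives
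$$\|A_h\|^2\lesssim\theta\|\widehat h\|_\infty^2+\beta\|h\|^2\log L.$$
Dividing by $\theta\|h\|^2/2$ bounds $\mu_h$.

(d) Every load is at most $\|x\|^2/\min_i\|x^{[i]}\|^2$, and $N\|x\|^2=\sum_i\|x^{[i]}\|^2$. This gives the first claim. For a standard Gaussian kernel, the usual tail bounds and a union bound show that $N/2\le\|h^{[j]}\|^2\le2N$ for all $j$, and that $\|A_h\|^2\le\|\widehat h\|_\infty^2\lesssim\beta L\log L$. ∎
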